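# EFFICIENCY OF THE NPMLE FROM BALANCED RANKED SET SAMPLES FOR ARBITRARY DISTRIBUTIONS AND DONSKER CLASSES

Claude

*Autonomous unpublished manuscript*

We study the maximizer of the exact nonparametric likelihood (NPMLE) of a balanced, perfectly ranked set sample, with no assumption on the population distribution. For fixed set size, the NPMLE has a tight Gaussian limit and is efficient over every countable Donsker class. For classes with a square-integrable envelope, the Donsker property is also necessary. The estimated mean of any square-integrable function has an efficient linear expansion, with a relative error bound that is uniform in the function, the distribution and the set size. This bound requires the number of cycles to exceed a fixed power of the logarithm of the sample size. The efficiency of the NPMLE relative to the empirical estimator is at most 1.2984…, and this constant is sharp.

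*Key words and phrases.* Donsker class, efficiency, Legendre polynomials, nonparametric maximum likelihood, ranked set sample, ties.

## 1. Introduction

Let $F_0$ be a distribution function on the real line. In balanced ranked set sampling with set size $k\ge2$ and $m$ cycles, one observes $n=mk$ independent variables $X_1,\dots,X_n$ with known ranks $r_1,\dots,r_n$. The variable $X_i$ is the $r_i$th smallest of $k$ independent draws from $F_0$, and each rank is used $m$ times. Ranking is assumed perfect throughout.

The design goes back to McIntyre (1952). Takahasi and Wakimoto (1968) analyzed the sample mean, and Stokes and Sager (1988) the empirical distribution function $F_n$. Kvam and Samaniego (1994) proposed an NPMLE based on the density of an order statistic. The closest result to ours is Theorem 2.2 of Huang (1997). For fixed $k$ and continuous $F_0$, it shows that their estimator converges weakly in the supremum norm and is efficient, with a covariance determined by a Fredholm equation.

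Dümbgen and Zamanzade (2020) obtained functional limit theorems for fixed $k$ and possibly unbalanced designs. Their estimators are computed separately at each $t$ from the indicators $1\{X_i\le t\}$, and do not maximize the full likelihood. Terpstra (2004) treated maximum likelihood for a binary population. Frey and Zhang (2023) observed that the Kvam–Samaniego likelihood is not the probability of the observed sample, and proposed maximizing that probability instead. We know of no limit theorem for this exact NPMLE under a general $F_0$.

Huang's theorem excludes counts and rounded measurements. It does not cover the mean of an unbounded variable, and it does not allow $k$ to grow. In this paper we address all three restrictions. For fixed $k$ and any $F_0$, we prove weak convergence and efficiency of the exact NPMLE over every countable Donsker class. This rests on a finite-sample expansion with absolute constants, valid for all $F_0$, all square-integrable functions and all $k$, once $m$ exceeds a power of $\log n$. For continuous $F_0$ the results also hold for the Kvam–Samaniego estimator, and the covariance is explicit.

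## 2. Main results

Write $Fg=\int g\,dF$ and $F\{x\}=F(x)-F(x-)$. Let
$$\beta_r(u)=k\binom{k-1}{r-1}u^{r-1}(1-u)^{k-r},\qquad B_r(u)=\int_0^u\beta_r .$$
For any $F_0$, the distribution function of $X_i$ is $B_{r_i}\circ F_0$. The exact log-likelihood is
$$l_n(F)=\sum_{i=1}^n\log\big[B_{r_i}(F(X_i))-B_{r_i}(F(X_i-))\big]=\sum_{i=1}^n\big[\log F\{X_i\}+\psi_{r_i}(F(X_i-),F(X_i))\big],\tag{1}$$
where $\psi_r(a,b)=\log\int_0^1\beta_r(a+s(b-a))\,ds$. It has a unique maximizer $\widehat F_n$ (Lemma A.1). The estimator studied by Huang is a maximizer $\widetilde F_n$ of
$$\tilde l_n(F)=\sum_{i=1}^n\big[\log F\{X_i\}+\log\beta_{r_i}(F(X_i))\big].\tag{2}$$

Let $P$ be the law of $(r,X)$ when $r$ is uniform on $\{1,\dots,k\}$ and $X$ given $r$ has distribution function $B_r\circ F_0$. Let $P_n$ be the empirical measure of the $(r_i,X_i)$. Put $a=F_0(X-)$ and $b=F_0(X)$, and let $\psi_a,\psi_b$ be the two partial derivatives of $\psi_r$ at $(a,b)$. On the space $L_2^0(F_0)$ of centered square-integrable functions, define the score operator
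$$\dot l\alpha=\alpha(X)+\psi_a v_\alpha(a)+\psi_b v_\alpha(b),\qquad v_\alpha(y)=\int_0^y\alpha(F_0^{-1}(u))\,du.\tag{3}$$
For continuous $F_0$ this is Huang's score, written for one observation.

The information operator $\mathcal I$ is given by $\langle\mathcal I\alpha,\alpha'\rangle=P(\dot l\alpha\,\dot l\alpha')$. We show below that $1\le\mathcal I\le(k+1)/2$. For $g\in L_2(F_0)$ put
$$\alpha_g=\mathcal I^{-1}(g-F_0g),\qquad \sigma^2(g)=P(\dot l\alpha_g)^2=\langle g,\alpha_g\rangle,\qquad \tau^2(g)=n\operatorname{Var}(F_ng).$$
Finally, let $p_j$, $j\ge1$, be the nonconstant orthonormal Legendre polynomials on $[0,1]$, and put
$$g_j=\int_0^1 g(F_0^{-1}(u))p_j(u)\,du,\qquad \gamma_j=\frac{j(j+1)}{j(j+1)+k-1},$$
$$c_*=\max_{x>0}\,(1+1/x)(1-e^{-x})=1.2984\ldots$$

**THEOREM 2.1 (Information bound).** *For all $k\ge2$, all $F_0$ and all $g\in L_2(F_0)$,*
$$\sum_j\gamma_jg_j^2\le\sigma^2(g)\le\tau^2(g)\le c_*\sum_j\gamma_jg_j^2.\tag{4}$$
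*The first inequality is an equality if $F_0$ is continuous. The supremum of $\tau^2(g)/\sigma^2(g)$ over $k$, $F_0$ and nonconstant $g$ equals $c_*$.*

**THEOREM 2.2 (Uniform linear expansion).** *There are absolute constants $C$ and $C'$ with the following properties.*

(i) *Let $k\ge2$, $F_0$ and $g\in L_2(F_0)$ be arbitrary. If $L\ge\max(2,\log n)$ and $m\ge L^C$, then with probability at least $1-C/L$,*
$$\big|\sqrt n(\widehat F_n-F_0)g-\sqrt n\,P_n\dot l\alpha_g\big|\le\frac{L^C}{\sqrt m}\,\sigma(g).\tag{5}$$

(ii) *Let $k$, $F_0$ and $g$ vary as $n\to\infty$, with $m\ge(\log n)^{C'}$ and $\sigma=\sigma(g)>0$. Suppose that for every $\varepsilon>0$,*
$$F_0\big[(g-F_0g)^2\,1\{|g-F_0g|>\varepsilon\sigma\sqrt n\}\big]=o(\sigma^2).\tag{6}$$
*Then $\sqrt n(\widehat F_n-F_0)g/\sigma$ converges in distribution to $N(0,1)$.*

*For continuous $F_0$, both parts also hold for $\widetilde F_n$.*

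**THEOREM 2.3 (Convergence in distribution and efficiency).** *Fix $k\ge2$, an arbitrary $F_0$ and a countable class $\mathcal G\subset L_2(F_0)$, and let $m\to\infty$.*

(i) *If $\mathcal G$ is $F_0$-Donsker, then $\sqrt n(\widehat F_n-F_0)$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight centered Gaussian process $Z$ with $\operatorname{Cov}(Zg,Zh)=\langle g,\alpha_h\rangle$. Moreover, $\widehat F_n$ is regular and asymptotically efficient.*

(ii) *If $\mathcal G$ has an envelope in $L_2(F_0)$ and $\sqrt n(\widehat F_n-F_0)$ has a tight weak limit in $\ell^\infty(\mathcal G)$, then $\mathcal G$ is $F_0$-Donsker.*

*For continuous $F_0$, both parts also hold for $\widetilde F_n$.*

**REMARK 2.1.** Countability is assumed only for measurability. Half-lines with rational endpoints give convergence in the supremum norm, so Theorem 2.3 contains Huang's Theorem 2.2. For continuous $F_0$, polarization in (4) gives the covariance of his limit:
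$$\operatorname{Cov}(Z(s),Z(t))=\sum_j\gamma_j\int_0^{F_0(s)}p_j\int_0^{F_0(t)}p_j .$$
The diagonalization behind this formula is due to Anderson and Darling (1952), whose kernel is the one in Huang's Remark 2.2. The single function $g(x)=x$ shows that, for fixed $k$, the NPMLE of the mean is efficient whenever the variance is finite.

**REMARK 2.2.** With atoms, (1) cannot be replaced by (2). If $F_0$ is the point mass at 0, maximizing (2) amounts to maximizing $p^{(k+1)/2}(1-p)^{(k-1)/2}$ over $p=F(0)$. Hence $\widetilde F_n(0)=(k+1)/(2k)<1$ for every $m$. In particular, Huang's consistency theorem for $\widetilde F_n$ should be read with the assumption that $F_0$ is continuous.

**REMARK 2.3.** The error in (5) is relative to $\sigma(g)$, which can be of order $k^{-1/2}$ for a function of unit variance. By (4), $n\sigma^2(g)\ge m\operatorname{Var}_{F_0}g$. Thus (6) holds for uniformly bounded functions with variance bounded away from zero, and $k$ may be as large as $\exp(m^c)$ for a small absolute $c>0$. We have not optimized the exponents, and we make no claim for bounded $m$.

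## 3. Proofs

The letters $c,C$ denote positive absolute constants. Put
$$q(u)=u(1-u),\qquad\rho=\min(q,\sqrt{q/k}),\qquad\phi_r=\log\beta_r.$$
The function $\rho$ is 1-Lipschitz.

We realize $X_i=F_0^{-1}(U_i)$, where $U_i$ has density $\beta_{r_i}$, and regard $P$ and $P_n$ as laws of $(r,U)$. Then $a\le U\le b$. A symbol $y\in\{a,b\}$ serves both as a label and as the value of that endpoint. Conditional expectations are taken under $P$.

Under $P$, $U$ is uniform and $r-1$ given $U$ is binomial$(k-1,U)$. Therefore
$$E[\phi_r'(U)\mid U]=0,\qquad E[\phi_r'(U)^2\mid U]=-E[\phi_r''(U)\mid U]=(k-1)/q(U).\tag{7}$$
Given $X$, the rank has probabilities $e^{\psi_r(a,b)}/k$. Differentiating $\sum_re^{\psi_r}\equiv k$ gives
$$E[\psi_y\mid X]=0,\qquad E[\psi_y\psi_z\mid X]=-E[\psi_{yz}\mid X],\qquad y,z\in\{a,b\}.\tag{8}$$

**PROOF OF THEOREM 2.1.** For $\tilde\alpha=\sum_j\tilde\alpha_jp_j$ let $\tilde v(y)=\int_0^y\tilde\alpha$. Legendre's equation $(qp_j')'=-j(j+1)p_j$ gives
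$$\|\tilde\alpha\|_+^2:=\int\tilde\alpha^2+(k-1)\int\tilde v^2/q=\sum_j\tilde\alpha_j^2/\gamma_j.$$
Call $\tilde\alpha$ a *lift* of $\alpha$ if $E[\tilde\alpha(U)\mid X]=\alpha(X)$. In that case $\tilde v=v_\alpha$ at $a$ and $b$, and
$$\dot l\alpha=E[\tilde\alpha(U)+\phi_r'(U)\tilde v(U)\mid r,X].\tag{9}$$
Indeed, for $a<b$ both sides equal $[\beta_r\tilde v]_a^b/(B_r(b)-B_r(a))$, and for $a=b$ we have $\psi_a=\psi_b=\phi_r'(U)/2$.

By (7) and (9), $P(\dot l\alpha)^2\le\|\tilde\alpha\|_+^2$, with equality for continuous $F_0$. Also $E[\dot l\alpha\mid r]=\int(\beta_r\tilde v)'=0$, while $E[\dot l\alpha\mid X]=\alpha(X)$ by (8). Using the lift $\alpha\circ F_0^{-1}$, we obtain $1\le\mathcal I\le1/\gamma_1=(k+1)/2$. Furthermore,
$$|\langle g,\alpha\rangle|=\big|P[(g(X)-E[g(X)\mid r])\,\dot l\alpha]\big|\le\tau(g)\{P(\dot l\alpha)^2\}^{1/2}.\tag{10}$$
Taking $\alpha=\alpha_g$ proves $\sigma(g)\le\tau(g)$.

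Next let $\alpha$ have the lift $\sum\gamma_jg_jp_j$. Then
$$\sum\gamma_jg_j^2=\langle g,\alpha\rangle=P(\dot l\alpha_g\,\dot l\alpha)\le\sigma(g)\Big(\sum\gamma_jg_j^2\Big)^{1/2}.$$
This is the first inequality. For continuous $F_0$ it is an equality, because $\mathcal I$ is then diagonal with eigenvalues $1/\gamma_j$.

The Bernstein–Durrmeyer operator $h\mapsto k^{-1}\sum_r\beta_r\int h\beta_r$ has eigenfunctions $p_j$ with eigenvalues $\kappa_j=\prod_{i=1}^j(k-i)/(k+i)$, which vanish for $j\ge k$ [Derriennic (1981)]. Hence $\tau^2(g)=\sum(1-\kappa_j)g_j^2$. With $x=j(j+1)/(k-1)$, we must show that $(1-\kappa_j)(1+1/x)\le c_*$.

For $x\ge7/2$ this follows from $9/7<c_*$. For $x<7/2$ we have $j<k$. The bound $\operatorname{artanh}t\le t+t^3/(3(1-t^2))$ then gives
$$-\log\kappa_j\le\frac{j(j+1)}k\Big[1+\frac{j(j+1)}{6(k^2-j^2)}\Big]\le x.$$
For the last step put $y=k-1$. Since $j(j+1)\le3.5y$ and $j^2\le3.5y-1$, we have $6(k^2-j^2)-j(j+1)y\ge2.5y^2-9y+12>0$. This proves (4).

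Finally, $\kappa_j\to e^{-x}$ when $k\to\infty$ and $j(j+1)/(k-1)\to x$. Uniform $F_0$ and $g=p_j$ therefore give sharpness. □

We now prepare for Theorem 2.2. Write $A\preceq B$ for $A\le L^CB$, and $O_L(B)$ for a quantity whose absolute value is $\preceq B$. We assume $m\ge L^{C_0}$, where the absolute constant $C_0$ is chosen last.

Hardy's inequality $\int\tilde v^2/q^2\le C\int\tilde\alpha^2$ gives the first of the bounds
$$\int\tilde v^2/\rho^2\le C\|\tilde\alpha\|_+^2,\qquad \tilde v(y)^2\le C\rho(y)\|\tilde\alpha\|_+^2.\tag{11}$$
For the second, average $\tilde v(y)^2\le2\tilde v(u)^2+2|u-y|\int\tilde\alpha^2$ over $|u-y|\le\rho(y)/2$. If $g=1_J$ for a lower half-line $J$, then $\sum\gamma_jg_j^2=\sup_{\tilde\alpha}\tilde v(F_0(J))^2/\|\tilde\alpha\|_+^2$. Hence
$$\sigma^2(1_J)\le\tau^2(1_J)\le C\rho(F_0(J)).\tag{12}$$

Define the following functions of $(r,U)$:
$$W=1+\max\phi_r-\phi_r(U),\qquad\omega=|\phi_r'(U)|+|\phi_r''(U)|^{1/2},\qquad\omega_y=\min(\omega,|y-U|^{-1}).$$
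Lemma A.2 shows that, for $1\le i+j\le3$,
$$|\partial_1^i\partial_2^j\psi_r(a+h_a,b+h_b)|\le C(W\omega_a)^i(W\omega_b)^j\quad\text{if }\max_yW\omega_y|h_y|\le c.\tag{13}$$
It also shows that $\omega\rho(U)\le CW$. Since $\rho$ is Lipschitz,
$$\omega_y\rho(y)\le CW.\tag{14}$$
From (7) and $\omega\le2(r-1)/U+2(k-r)/(1-U)$,
$$E[\omega^2\mid U]\le4k/q(U),\qquad E[\omega\mid U]\le4k.\tag{15}$$

To truncate these quantities, put
$$\mathcal N=\{W>30\log n\}\cup\{q(U)<n^{-28}\},\qquad\mathcal A=\mathcal N^c\cap\{\omega\le L\sqrt{nk}\},$$
$$\Gamma=W^4\big(1+\omega/\sqrt{nk}\big)^{3/2}.$$
On $\mathcal A$ we have $\Gamma\preceq1$.

**LEMMA 3.1.** *$P(\omega^21_{\mathcal A})\preceq k$, $\ P(\mathcal A^c)\le C/(nL)$ and $P(\Gamma1_{\mathcal A^c})\preceq1/n$.*

**PROOF.** Since $\beta_r\le k$ and $P(\beta_r(U)<t)\le t$, we have $P(W>1+t)\le ke^{-t}$. Thus $P(\mathcal N)\le Cn^{-28}$ and $PW^{56}\preceq1$. By (15), $P(1+\omega)^{7/4}\le Ck$. Hölder's inequality with exponents $14$, $7/6$, $14$ yields $P(\Gamma1_{\mathcal N})\preceq kn^{-2}\le1/n$.

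Also $P(\omega^21_{\mathcal N^c})\le Ck\log n$ by (15). This gives the first assertion, and the second by Markov's inequality. It gives the third because $\Gamma\preceq\omega^2/(nk)$ on $\mathcal A^c\setminus\mathcal N$. □

Say that $f(r,U)$ has *size* $s$ if $P(f^21_{\mathcal A})\preceq s^2$ and $|f|\preceq s\sqrt n\,\Gamma$. For a function $w$ on an interval $J\subset(0,1)$, put
$$\|w\|_{[2],J}^2=\sup_Jw^2+\sup\sum_l(w(u_l)-w(u_{l-1}))^2,$$
where the second supremum is over increasing sequences in $J$. We omit $J$ when it is $(0,1)$. Functions of $X$ are treated as functions of $U$. For disjoint intervals $J_l$,
$$\Big\|\sum_lw1_{J_l}\Big\|_{[2]}^2\le C\sum_l\|w\|_{[2],J_l}^2,\tag{16}$$
because an increasing sequence enters and leaves each interval at most once.

The next lemma is an empirical form of the borderline case of Young's (1936) inequality.

**LEMMA 3.2.** *Let $f$ have size $s$. Outside an event of probability at most $n^{-3}$, the following holds if all observations lie in $\mathcal A$. Simultaneously for all functions $w$ and all families of disjoint intervals $J_l$,*
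$$P_nf^2\preceq s^2,\qquad|(P_n-P)(fw(U))|\preceq\frac{s\|w\|_{[2]}}{\sqrt n},\qquad\sum_l\big[(P_n-P)(f1_{J_l}(U))\big]^2\preceq\frac{s^2}n.$$

**PROOF.** By Lemma 3.1, $P(|f|1_{\mathcal A^c})\preceq s/\sqrt n$. For the first two bounds we may therefore replace $f$ by $f1_{\mathcal A}$, so that $|f|\preceq s\sqrt n$ and $Pf^2\preceq s^2$.

We use Bernstein's inequality in Hilbert space [Pinelis (1994)]: independent centered vectors with $\|V_i\|\le B$ and $\sum E\|V_i\|^2\le S^2$ satisfy
$$\Pr\Big(\Big\|\sum V_i\Big\|\ge t\Big)\le2\exp\{-t^2/(2S^2+2Bt/3)\}.$$
Let $\mathcal D_j$ be the partition of $(0,1)$ into $2^j$ equal intervals, for $0\le j\le j_*=\lceil\log_2n\rceil$. The vector $(f1_J(U))_{J\in\mathcal D_j}$ has Euclidean norm $|f|$. So, with the stated probability, $P_nf^2\preceq s^2$ and
$$\max_{j\le j_*}\sum_{J\in\mathcal D_j}[(P_n-P)(f1_J)]^2\preceq s^2/n,\qquad\max_{J\in\mathcal D_{j_*}}P_n(U\in J)\preceq1/n.$$

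Let $w_j$ equal, on each $J\in\mathcal D_j$, the value of $w$ at its midpoint, and let $w_{-1}=0$. The values of $w_j-w_{j-1}$ on $\mathcal D_j$ have squares summing to at most $2\|w\|_{[2]}^2$. By Cauchy–Schwarz, each of the $j_*+1$ levels contributes $O_L(s\|w\|_{[2]}/\sqrt n)$. So does $w-w_{j_*}$, since $(P_n+P)(w-w_{j_*})^2\preceq\|w\|_{[2]}^2/n$. This proves the second bound.

The third follows from the second by taking $w=\sum c_l1_{J_l}$ with $\sum c_l^2=1$ and using (16). □

We need two partitions of $[0,1]$. With $N=\lceil\sqrt k\rceil$, the points $\sin^2(\pi j/(2N))$ cut $[0,1]$ into $N$ *windows* $K$. The $j$th window has length $|K|\asymp\min(j,N+1-j)/k$. Hence neighboring windows have comparable lengths, and $\sum_K1/|K|\preceq k$. On every window $\rho\le C|K|$. On all but the two end windows, $\rho\asymp\sqrt{q/k}\asymp|K|$.

The points $2^{-j}$ and $1-2^{-j}$, for $1\le j\le\log_2n$, cut $[0,1]$ into $O(\log n)$ *shells* $D$. On each shell $q+1/n\asymp|D|$.

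Given $g$, abbreviate $\sigma=\sigma(g)$, $\alpha=\alpha_g$ and $v=v_\alpha$, and put
$$Y=\omega_a|v(a)|+\omega_b|v(b)|,\qquad f_y=\psi_{ya}v(a)+\psi_{yb}v(b).$$
For a difference $H=F-F_0$ of distribution functions, write $H_a=H(X-)$ and $H_b=H(X)$.

**LEMMA 3.3.** *Let $y\in\{a,b\}$, let $K$ be a window and let $D$ be a shell.*

(i) *$\omega$ has size $\sqrt k$. Both $\omega_y1\{y\in K\}$ and $\psi_y1\{y\in K\}$ have size $|K|^{-1/2}$. The function $\sqrt{\omega_y}\,1\{y\in K\}$ has size $1$.*

(ii) *$Y$ has size $\sigma$, and $f_y1\{y\in D\}$ has size $\sigma\sqrt{k/|D|}$.*

(iii) *A version of $\alpha$ satisfies $|\alpha-g+F_0g|\preceq\sigma\sqrt k$ and, for all finitely supported $F$,*
$$P(f_aH_a+f_bH_b)=\int(\alpha-g)\,dH.\tag{17}$$
*Moreover,*
$$|\dot l\alpha-g(X)+F_0g|\preceq\sigma(nk)^{1/4}\Gamma^{1/2}.\tag{18}$$
*In particular, for bounded $g$, both $\alpha$ and $\dot l\alpha$ have size $\sigma+\|g\|_\infty/\sqrt n$.*

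**PROOF.** (i) The statement about $\omega$ follows from Lemma 3.1.

Let $K^+$ be the union of $K$ and its neighbors. By (15), $P(\omega^21_{\mathcal A}1\{U\in K^+\})\preceq1/|K|$. Cauchy–Schwarz then gives $P(\omega1_{\mathcal A}1\{U\in K^+\})\preceq1$. If $U\notin K^+$ and $y\in K$, then $\omega_y\le1/\operatorname{dist}(U,K)$, and this distance is at least $c|K|$. Integration over $U$, together with $|\psi_y|\le CW\omega_y$, gives the moment bounds.

For the pointwise bounds, use $\omega_y\le CW/|K|$ on an inner window, by (14). On an end window use $W\omega\le\sqrt{nk}\,\Gamma$ and $|K|\asymp1/k$. In all cases $\sqrt\omega\le\sqrt n\,\Gamma$.

(ii) By (10) and (4), $|\langle h,\alpha\rangle|\le C\sigma(\sum\gamma_jh_j^2)^{1/2}$ for all $h\in L_2^0(F_0)$. The Hahn–Banach and Riesz theorems give a lift of $\alpha$ with $\|\tilde\alpha\|_+\le C\sigma$.

Let $\tilde\alpha^*$ be its uncentered Hardy–Littlewood maximal function, and put $Q=|\tilde v|/\rho+\tilde\alpha^*$. Then $\int Q^2\le C\sigma^2$ by (11) and the maximal inequality. Also $|v(y)|\le|\tilde v(U)|+|y-U|\tilde\alpha^*(U)$. With (11), (13) and (14), this gives
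$$Y\le CWQ(U),\qquad Y\le C\sigma\sqrt{W\omega},\qquad|f_y|\le CW^2\omega_yY.\tag{19}$$
The first two bounds show that $Y$ has size $\sigma$.

On $\mathcal A\cap\{y\in D\}$ we have
$$|D|\omega_y^2\le C\big(\omega^2q(U)+\omega+\omega^2/n\big)\preceq\omega^2q(U)+\omega+k.$$
By (15) and (19), $|D|\,P(f_y^21\{y\in D\}1_{\mathcal A})\preceq k\int Q^2\le Ck\sigma^2$.

For the pointwise bound, $q\le\rho+k\rho^2$ and (14) give $\omega_y\sqrt{q(y)}\le CW(\sqrt\omega+\sqrt k)$. Hence, for $y\in D$,
$$\sqrt{|D|}\,|f_y|\le C\sigma W^4\big(\omega+\sqrt{k\omega}+\omega^{3/2}/\sqrt n\big)\le C\sigma\sqrt{nk}\,\Gamma.$$

(iii) By (19) and Cauchy–Schwarz, $P(|f_y|1_{\mathcal A})\preceq\sigma\sqrt k$. Since $|f_y|\le C\sigma(nk)^{3/4}\Gamma$, Lemma 3.1 gives the same bound on $\mathcal A^c$. Thus
$$\zeta(x)=P\big[f_a1\{x<X\}+f_b1\{x\le X\}\big]$$
satisfies $|\zeta|\preceq\sigma\sqrt k$. By (8) and Fubini's theorem, for every $\alpha'\in L_2^0(F_0)$,
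$$\langle g,\alpha'\rangle=\langle\mathcal I\alpha,\alpha'\rangle=\langle\alpha,\alpha'\rangle-P[f_av_{\alpha'}(a)+f_bv_{\alpha'}(b)]=\langle\alpha-\zeta,\alpha'\rangle.$$
We may therefore take $\alpha=g-F_0g+\zeta-F_0\zeta$ everywhere. Integrating against $H$ gives (17). Finally, $|\dot l\alpha-\alpha(X)|\le CWY$, so (19) gives (18). □

**PROOF OF THEOREM 2.2(i).** We join $F_n$ to $\widehat F_n$ by a continuous path. We prove an expansion at every point of the path that is close to $F_0$, and use it to show that the path stays close.

*Step 1: the event.* Let $J$ range over the open and closed lower half-lines, including $\emptyset$ and $\mathbb R$. Put
$$e(J)=\sqrt{\frac{\rho(F_0(J))+1/n}{n}},\qquad d(F)=\sup_J\frac{|F(J)-F_0(J)|}{e(J)}.$$
The *grid* consists of $\emptyset$, $\mathbb R$ and the half-lines with endpoints $F_0^{-1}(j/n)$, $1\le j<n$. Let $d_0(F)$ be the corresponding maximum over the grid. Every $J$ lies between two grid sets whose $F_0$-masses differ by at most $1/n$. Hence $d(F)\le C(1+d_0(F))$.

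We treat the given $g$ together with all grid indicators. For a grid indicator put $s=\sigma+n^{-1/2}$, so that $s\le C\sqrt n\,e(J)$ by (12). For the given $g$ put $s=\sigma$, which we may assume positive.

For the given $g$, $\alpha$ may be unbounded. However, $P\alpha^2\le\sigma^2$. So its truncation at $L\sigma\sqrt n$ has size $\sigma$, differs from $\alpha$ by at most $\sigma/\sqrt n$ in $L_1(P)$, and equals $\alpha$ on the sample with probability at least $1-L^{-2}$. On that event Lemma 3.2 applies to $\alpha$ with $s=\sigma$.

There is therefore an event of probability at least $1-C/L$ on which:

- all observations lie in $\mathcal A$;
- the conclusions of Lemma 3.2 hold for the functions in Lemma 3.3(i) and (ii), for each $\alpha$, and for the indicators of $\{U\in K\}$ and $\{U\in K\cap D\}$;
- $|P_n\dot l\alpha_{1_J}|$ and $|(F_n-F_0)(J)|$ are at most $L^{C_1}e(J)$ on the grid.

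The two indicators have sizes $|K|^{1/2}$ and $\min(|K|,|D|)^{1/2}$. The last item follows from Lemmas 3.2 and 3.3(iii), and from (12) with Bernstein's inequality. Only $O(n\log n)$ functions are involved.

We work on this event. Fix $A=L^{C_2}$ so that $d_0(F)\le2L^{C_1}$ implies $d(F)\le A/2$. In particular $d(F_n)\le A/2$.

*Step 2: the path.* Let $\mathcal S$ be the set of distributions whose support is exactly the set of observed values. Let $\psi_y^F$ denote the partial derivatives of $\psi_r$ at $(F(X-),F(X))$. For $0\le\theta\le1$, let $F^\theta$ maximize
$$n^{-1}l_n(F)-(1-\theta)P_n\big[\psi_a^{F_n}F(X-)+\psi_b^{F_n}F(X)\big]$$
over $\mathcal S$. By Lemma A.1, this function is strictly concave and tends to $-\infty$ at the boundary. So $F^\theta$ is unique and continuous in $\theta$, and $F^1=\widehat F_n$.

Write $F=F^\theta$ and $\chi_y=\psi_y^F-(1-\theta)\psi_y^{F_n}$. The Lagrange conditions say that, for some constant $\lambda_0$, the function
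$$\lambda(x)=\lambda_0+P_n\big[\chi_a1\{X\le x\}+\chi_b1\{X<x\}\big]\tag{20}$$
satisfies $dF_n=\lambda\,dF$. They also show that $F^0=F_n$.

In Steps 3–5 we assume $d(F)\le A$. Let $H$ be either $F-F_0$ or $F_n-F_0$. By (14), at every observation,
$$\omega_y|H_y|\preceq\sqrt{\omega_y/n}\preceq m^{-1/4}.\tag{21}$$
Hence (13) applies if $C_0$ is large.

*Step 3: variation of $\lambda$.* We claim that, for every window,
$$\|\lambda-1\|_{[2],K}\preceq(n|K|)^{-1/2}.\tag{22}$$
For $x<x'$ in $F_0^{-1}(K)$,
$$\lambda(x')-\lambda(x)=P_n\big[\chi_a1\{x<X\le x'\}+\chi_b1\{x\le X<x'\}\big].$$
The first indicator forces $a\in K$, and the second forces $b\in K$. By (13) and (21),
$$\chi_y=\theta\psi_y+O_L\big(\omega_y\sqrt{(\omega_a+\omega_b)/n}\big).$$
By (8) and the third bound of Lemma 3.2, the increments due to $\theta\psi_y$ have squares summing to $O_L(1/(n|K|))$.

The increments due to the remainder have absolute values summing to at most
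$$L^Cn^{-1/2}\sum_y\big(P_n[\omega_y^21\{y\in K\}]\big)^{1/2}\big(P_n[(\omega_a+\omega_b)1\{y\in K\}]\big)^{1/2}.$$
Suppose $b\in K$ and $a\notin K$. Then $[a,b]$ is the unique jump interval of $F_0$ that enters $K$ from the left, so $a$ lies in one fixed window. The same holds with $a$ and $b$ interchanged. By Lemma 3.3(i), the last display is $O_L((n|K|)^{-1/2})$.

It remains to locate the level of $\lambda$ on $K$. Let $J'$ be the smallest real interval containing $F_0^{-1}(K)$, and let $p=F_0(J')\ge|K|$. Then $J'$ is the difference of two half-lines with $e\le C\sqrt{p/n}$, because $\rho$ is Lipschitz. Thus $F(J')$ and $F_n(J')$ both equal $p+O_L(\sqrt{p/n})$. Since $np\ge cm$,
$$F_n(J')/F(J')=1+O_L((n|K|)^{-1/2}).$$
This ratio is an average of values of $\lambda$ on $F_0^{-1}(K)$, which proves (22).

Summing over the windows, with (16) and $P_n(U\in K)\preceq|K|$, gives
$$|\lambda(X)-1|\le\tfrac12,\qquad\|\lambda-1\|_{[2]}^2\preceq k/n,\qquad P_n(\lambda-1)^4\preceq k/n^2.\tag{23}$$

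*Step 4: variation of $H$.* We claim that, for every shell,
$$\|H_y1\{y\in D\}\|_{[2]}^2\preceq|D|/n.\tag{24}$$
Let $K$ meet $D$, and put $\mu=\min(|K|,|D|)$. Consider the interval of values of $U$ for which $y\in K\cap D$. On it $|H_y|\preceq\sqrt{\mu/n}$.

The increments of $(F_n-F_0)_y$ there are values of $P_n-P$ on disjoint subintervals of $K\cap D$. By Lemma 3.2, their squares sum to $O_L(\mu/n)$. Since $d(F-F_n)=(1/\lambda-1)\,dF_n$, the total variation of $(F-F_n)_y$ there is
$$O_L\big(\mu(n|K|)^{-1/2}\big)=O_L\big(\sqrt{\mu/n}\big).$$
The numbers $\mu$ sum to at most $3|D|$, so (16) gives (24).

*Step 5: the expansion.* For $G\in\{F,F_n\}$ put $H=G-F_0$ and
$$\Phi(G)=P_n\big[\psi_a^Gv(a)+\psi_b^Gv(b)\big]-(G-F_n)\alpha.$$
By Taylor's formula, (13) and (21), the first term equals
$$P_n[\psi_av(a)+\psi_bv(b)]+P_n(f_aH_a+f_bH_b)+O_L(P_n(Y\omega)/n).$$
Here $P_n(Y\omega)\preceq\sigma\sqrt k$ by Cauchy–Schwarz. Applying Lemma 3.2 on each shell, with Lemma 3.3(ii) and (24), gives $|(P_n-P)(f_yH_y)|\preceq\sigma\sqrt k/n$. So (17) and $F_0\alpha=0$ yield
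$$\Phi(G)=P_n\dot l\alpha-(G-F_0)g+O_L(\sigma\sqrt k/n).\tag{25}$$

On the other hand, integrating (20) against $\alpha\,dF_0$ gives $P_n[\chi_av(a)+\chi_bv(b)]=-P[(\lambda-1)\alpha]$. Since $1/\lambda-1=-(\lambda-1)+(\lambda-1)^2/\lambda$,
$$\Phi(F)-(1-\theta)\Phi(F_n)=(P_n-P)[(\lambda-1)\alpha]-P_n[\alpha(\lambda-1)^2/\lambda].$$
Both terms on the right are $O_L(s\sqrt k/n)$, by (23), Lemma 3.2 and Cauchy–Schwarz. Combining this with (25), we obtain
$$(F^\theta-F_0)g=\theta P_n\dot l\alpha_g+(1-\theta)(F_n-F_0)g+O_L\big(s/\sqrt{nm}\big).\tag{26}$$

*Step 6: conclusion.* For a grid indicator, the remainder in (26) is $O_L(e(J)/\sqrt m)$. This is at most $e(J)$ if $C_0$ is large. Hence $d(F^\theta)\le A$ implies $d_0(F^\theta)\le2L^{C_1}$, and so $d(F^\theta)\le A/2$.

The function $\theta\mapsto d(F^\theta)$ is continuous and is at most $A/2$ at $\theta=0$. It therefore never exceeds $A/2$. Now (26) with $\theta=1$ is (5).

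For continuous $F_0$ and $\widetilde F_n$, replace $\psi_r(a,b)$ by $\phi_r(b)$. This leaves $\dot l$ unchanged and preserves (8) and (13). On $\mathcal A$, a rank $r<k$ forces $1-U\ge1/\omega\ge L/n$, whereas $\Pr(\max U_i\le1-L/n)\le e^{-L}$. So we may assume that the largest observation has rank $k$. Lemma A.1 then applies to (2), and Steps 1–6 are unchanged. □

The proof gives two further facts on an event of probability $1-C/L$. First, (23) holds for $\widehat F_n$. Second, (26) holds simultaneously for any $n$ prescribed bounded functions, with $s=\sigma(g)+\|g\|_\infty/\sqrt n$.

**PROOF OF THEOREM 2.2(ii).** Take $L=\log n$ and $C'$ large, so that the right side of (5) is $o(\sigma)$. The variables $\dot l\alpha(r_i,X_i)$ are independent and centered, with average variance $\sigma^2$.

Put $\Delta=\dot l\alpha-g(X)+F_0g$. By (18) and Lemma 3.1, $|\Delta|\preceq\sigma\sqrt n\,m^{-1/4}$ on $\mathcal A$, and $P(\Delta^21_{\mathcal A^c})\preceq\sigma^2m^{-1/2}$. Thus $\Delta$ satisfies the analogue of (6). So does $\dot l\alpha$, because
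$$(x+y)^21\{|x+y|>2t\}\le4x^21\{|x|>t\}+4y^21\{|y|>t\}.$$
Lindeberg's theorem completes the proof. □

For Theorem 2.3, let $k$ be fixed and $L=\log n$. The remaining arguments apply equally to $\widetilde F_n$ when $F_0$ is continuous. Put $\mathbb G_n=\sqrt n(F_n-F_0)$ and $\xi=\sqrt n(1/\lambda-1)$, with $\lambda$ taken at $\theta=1$. With probability tending to one,
$$\sqrt n(\widehat F_n-F_0)g=\mathbb G_ng+F_n(g\xi),\qquad\|\xi\|_{[2]}\preceq1.\tag{27}$$
To cover every Donsker class we need a bound on $\xi$ without logarithmic factors.

**LEMMA 3.4.** *For fixed $k$, $F_n\xi^2=O_p(1)$.*

**PROOF.** Lemma 3.2 with $f=1$ and $w=\xi^2$ gives $(F_n-F_0)\xi^2=o_p(1)$. It suffices to bound $F_0\xi^2$.

Let $M=\lceil n^{1/4}\rceil$. Partition $\mathbb R$ into the points $F_0^{-1}(j/M)$, $1\le j<M$, and the remaining open intervals. Each open interval has mass at most $1/M$. By (27), replacing $\xi$ by its $F_0$-average on each piece causes a squared $L_2(F_0)$ error of $O_L(1/M)$. So does discarding the pieces of mass below $M^{-2}$. For the other pieces $J$, put $h_J=1_J/\sqrt{F_0(J)}$. Then
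$$F_0\xi^2\le\sum_J[F_0(h_J\xi)]^2+o_p(1).$$

The $h_J$ are orthonormal and bounded by $M$. By Lemma 3.2, (27) and (26), simultaneously in $J$,
$$F_0(h_J\xi)=T_J+O_L(n^{-1/2}),\qquad T_J=\sqrt n\,P_n\dot l\alpha_{h_J}-\mathbb G_nh_J.$$
The two terms of $T_J$ have covariance $\sigma^2(h_J)$, so $ET_J^2=\tau^2(h_J)-\sigma^2(h_J)$. By $\tau^2(h)\le\sum h_j^2$, (4) and Bessel's inequality,
$$\sum_JET_J^2\le\sum_j(1-\gamma_j)\le k-1.\qquad□$$

**PROOF OF THEOREM 2.3.** We may center the members of $\mathcal G$. Let $G$ be the envelope of the centered class, and let $\mathcal G_\delta$ be the set of differences of its members with $L_2(F_0)$ norm below $\delta$. By (4), $\sigma$ and $\tau$ are equivalent to this norm.

We use symmetrization, contraction and two further facts from van der Vaart and Wellner [(1996), Section 2.3]. First, normalized sums of i.i.d. centered processes that are linear in the index have a tight weak limit if and only if the index set is totally bounded and the sums are asymptotically equicontinuous. The metric here is the standard deviation, and equicontinuity in probability is equivalent to equicontinuity in mean. Second, a centered Donsker class satisfies $t^2F_0(G>t)\to0$.

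With independent random signs $\epsilon_i$, put
$$R_n(\delta)=E\sup_{h\in\mathcal G_\delta}\Big|n^{-1/2}\sum_i\epsilon_ih(X_i)\Big|.$$
Let $R_n^0(\delta)$ be the same quantity for an i.i.d. sample from $F_0$. The ranked set sample is a subset of $nk$ i.i.d. draws. Conversely, one random member of each cycle gives $m$ i.i.d. draws. Conditional Jensen's inequality and symmetrization therefore give
$$R_m^0(\delta)/\sqrt k\le R_n(\delta)\le\sqrt k\,R_{nk}^0(\delta),\qquad\tfrac12E\|\mathbb G_n\|_{\mathcal G_\delta}\le R_n(\delta)\le2E\|\mathbb G_n\|_{\mathcal G_\delta}+k\delta.$$
The term $k\delta$ accounts for the means, which satisfy $|Eh(X_i)|\le\delta\sqrt k$. Thus $\mathcal G$ is Donsker if and only if it is totally bounded and $\mathbb G_n$ is asymptotically equicontinuous. Contraction also gives, for $T>0$,
$$E\sup_{h\in\mathcal G_\delta}F_n(h^2\wedge T^2)\le\delta^2+CTR_n(\delta)/\sqrt n.\tag{28}$$

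(i) The finite-dimensional distributions converge by Theorem 2.2. With $T=n^{1/4}$, every $h\in\mathcal G_\delta$ satisfies
$$|F_n(h\xi)|\le(F_n\xi^2)^{1/2}\{F_n(h^2\wedge T^2)\}^{1/2}+\|\xi\|_{[2]}F_n(2G1\{2G>T\}).$$
The last term is $O_p(L^C/T)=o_p(1)$. By Lemma 3.4 and (28), the first term tends to zero in probability, uniformly in $h$, as $n\to\infty$ and then $\delta\to0$. Hence both processes on the right of (27) are asymptotically equicontinuous, and weak convergence follows.

For efficiency, regard the $m$ cycles as i.i.d. vectors $(X_1,\dots,X_k)$ indexed by rank. Consider the paths $dF_t=(1+t\alpha)\,dF_0$ with bounded $\alpha\in L_2^0(F_0)$. A cycle is a measurable function of $k^2$ independent draws from $F_t$, so its law is differentiable in quadratic mean. By (1), its score is $\sum_r\dot l\alpha(r,X_r)$.

By (5), $\widehat F_ng$ has influence function $k^{-1}\sum_r\dot l\alpha_g(r,X_r)$. This lies in the closed span of the scores, since $\dot l$ is bounded. Its inner product with the score above is $\langle g,\alpha\rangle=dF_tg/dt$. It is therefore the efficient influence function, and $\widehat F_ng$ is regular and efficient. Efficiency of all coordinates, together with a tight weak limit, gives the same properties in $\ell^\infty(\mathcal G)$ [van der Vaart (1998), Lemma 25.23 and Theorem 25.48].

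(ii) By Theorem 2.2, the tight limit is Gaussian with standard deviation $\sigma$. Hence $\mathcal G$ is totally bounded and $\sqrt n(\widehat F_n-F_0)$ is asymptotically equicontinuous.

By (27), $\|\widehat F_n-F_n\|_{\mathcal G}\preceq F_nG/\sqrt n$. So $\|F_n-F_0\|_{\mathcal G}\to0$ in probability, and in mean by uniform integrability. Thus $R_n(\delta)/\sqrt n\to0$. Let $n\to\infty$ and then $T\to\infty$ in (28). Since $G\in L_2(F_0)$, this gives
$$\limsup_nE\sup_{h\in\mathcal G_\delta}F_nh^2\le\delta^2.$$
By Lemma 3.4 and Cauchy–Schwarz, $g\mapsto F_n(g\xi)$ is asymptotically equicontinuous. By (27), so is $\mathbb G_n$, and $\mathcal G$ is Donsker. □

## APPENDIX

We drop the subscript $r$ from $\beta$, $B$, $\phi$ and $\psi$.

**LEMMA A.1.** *The function $l_n$ is strictly concave on $\mathcal S$ and tends to $-\infty$ at its boundary. Its maximizer on $\mathcal S$ is its unique maximizer among all distributions. The same holds for $\tilde l_n$ if there are no ties and the largest observation has rank $k$.*

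**PROOF.** Moving unobserved mass to the nearest observed value enlarges the intervals $(F(X_i-),F(X_i)]$. This increases $l_n$ whenever it is finite. For $\tilde l_n$, move such mass to the next observation on its right, or to the largest observation if there is none. This increases $\tilde l_n$, because $\beta_k$ is increasing. The boundary behavior and the strict concavity of $\tilde l_n$ are clear.

For $0<a<b<1$, put $\nu_y=\beta(y)/(B(b)-B(a))$ and $\nu=\nu_b-\nu_a$. Then $\nu$ is the $\beta$-weighted mean of $\phi'$ on $[a,b]$, so $\phi'(b)<\nu<\phi'(a)$. The negative Hessian of $\log(B(b)-B(a))$ is the quadratic form
$$\nu_a\nu_b(h_b-h_a)^2+\nu_a(\phi'(a)-\nu)h_a^2+\nu_b(\nu-\phi'(b))h_b^2,$$
which is positive definite. If $a=0$ is held fixed, the second derivative in $b$ is $\nu_b(\phi'(b)-\nu_b)<0$. The case $b=1$ is symmetric. Summing over the observations proves strict concavity. □

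**LEMMA A.2.** *Let $0\le a\le u\le b\le1$ with $0<u<1$, and evaluate $W$, $\omega$ and $\omega_y$ at $U=u$. Then $\omega\rho(u)\le CW$, and (13) holds. If $a=b$, then (13) also holds for the function $(z_1,z_2)\mapsto\phi(z_2)$.*

**PROOF.** Let $\mu=(r-1)/(k-1)$, so that $\phi'(x)=(k-1)(\mu-x)/q(x)$. Put $\Delta=|\mu-u|$. Integrating $\phi'$ from $u$ to $\mu$ gives
$$W\ge\frac{(k-1)\Delta^2}{2(q(u)+\Delta)}.$$
Hence $(k-1)\Delta\le\sqrt{2Wkq(u)}+2W$, and $|\phi'(u)|\le4W/\rho(u)$. Since $|\phi''|\le(k-1+|\phi'|)/q$, the first assertion follows.

By Cauchy's estimates, (13) will follow if $\psi$ extends analytically, with $|\psi(z_1,z_2)-\psi(a,b)|\le C$, to the complex polydisc
$$|z_1-a|\le c/(W\omega_a),\qquad|z_2-b|\le c/(W\omega_b).$$
Let $\eta=1/(20\omega)$. For complex $|w|\le2\eta$,
$$\Big|\log\frac{\beta(u+w)}{\beta(u)}\Big|\le|\phi'(u)||w|+|\phi''(u)||w|^2\le\frac1{10},\qquad\Big|\frac{\beta(u+w)}{\beta(u)}-1\Big|\le\frac18.\tag{29}$$
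This proves the assertion about $\phi(z_2)$. By averaging along the segment from $z_1$ to $z_2$, it also settles the case $b-a\le\eta$.

Suppose $b-a>\eta$, and put $S=B(b)-B(a)$. It suffices to prove
$$|\beta(z)|\le CW\omega_aS\qquad\text{for }|z-a|\le c/(W\omega_a),\tag{30}$$
and the symmetric bound at $b$. Indeed, $1/\omega_y\le20(b-a)$. So after decreasing $c$, both $(B(z_2)-B(z_1))/S$ and $(z_2-z_1)/(b-a)$ lie within $1/2$ of 1 on the polydisc. The difference of their logarithms is $\psi(z_1,z_2)-\psi(a,b)$.

Let $d=u-a$. If $d\le\eta$, then $\omega_a=\omega$ and $S\ge\frac78\eta\beta(u)$, so (30) follows from (29).

Now let $d>\eta$, so that $d\le1/\omega_a\le20d$. Put $\delta=d/(2048W)$. Take $|z-a|\le\delta$ and a real $x\in[a+2\delta,a+3\delta]$. We show that
$$\log|\beta(z)/\beta(x)|\le8W\delta/d.\tag{31}$$

*Case 1: $x\le u/8$.* We have $|z|\le x-\delta$ and $|1-z|\le1-x+4\delta$. So the left side of (31) is at most
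$$-\frac{(r-1)\delta}x+\frac{4(k-r)\delta}{1-x}\le-4\delta\phi'(4x).$$
By concavity, $-\phi'(4x)\le W/(u-4x)\le2W/d$. This gives (31).

*Case 2: $x>u/8$.* On $[x,u]$ we have $|\phi''|\ge|\phi''(x)|/64$. Hence
$$-W\le\phi(u)-\phi(x)\le\phi'(x)(u-x)-|\phi''(x)|(u-x)^2/128.$$
Since $u-x\ge d/2$, it follows that $\phi'(x)\ge|\phi''(x)|d/256-2W/d$.

Put $w=z-x$, so that $-4\delta\le\operatorname{Re}w\le-\delta$ and $|w|\le4\delta$. The inequality $\log|1+t|\le\operatorname{Re}t+|t|^2/2$ holds for all complex $t$. It bounds the left side of (31) by
$$\phi'(x)\operatorname{Re}w+8\delta^2|\phi''(x)|\le\frac{8W\delta}d+\delta|\phi''(x)|\Big(8\delta-\frac d{256}\Big)\le\frac{8W\delta}d.$$

In both cases $|\beta(z)|\le2\beta(x)$. Averaging over $x$ gives $|\beta(z)|\le2S/\delta$, which is (30). □
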